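# PÓLYA URN SCHEMES WITH AN ARBITRARY MARKOV REPLACEMENT KERNEL

Claude

*Autonomous unpublished manuscript*

*Each color $x$ drawn from an urn is reinforced by a probability measure $R_x$, where $R$ is any Markov kernel on a complete separable metric space. We show that the proportion of every Borel set converges in probability if and only if the associated Markov chain is asymptotically mean stationary. In that case the limit is a discrete random mixture of ergodic measures, and we find its distribution. Under the same condition we give exact criteria for almost sure convergence, for convergence in total variation, and for the mixing measure to have the Ferguson distribution induced by the initial urn.*

Let $X$ be a complete separable metric space, $\mu$ a Borel measure on $X$ of total mass $\theta\in(0,\infty)$, and $R=(R_x)$ a Markov kernel on $X$. Put $\nu=\mu/\theta$. We call $\{X_n,n\ge1\}$ an *urn sequence with parameters $\mu,R$* if, for $n\ge0$ and Borel $B$,

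$$P(X_{n+1}\in B\mid X_1,\dots,X_n)=m_n(B),\qquad m_n=\frac{\mu_n}{\theta+n},\qquad \mu_n=\mu+\sum_{i=1}^nR_{X_i}.\tag{1}$$

When $R_x$ is the point mass $\delta(x)$, this is the Pólya sequence of Blackwell and MacQueen [6]. They proved that $m_n$ then converges a.s. to a discrete measure $\mu^*$, and that given $\mu^*$ the draws are independent with distribution $\mu^*$. They also proved that $\mu^*$ has the *Ferguson distribution with parameter $\mu$* [9]: on each finite partition its values are Dirichlet distributed, with the values of $\mu$ as parameters. The convergence holds in total variation [15].

Berti, Dreassi, Leisen, Pratelli and Rigo [5] extended these conclusions to kernels that are conditional distributions of $\nu$ given a sub-$\sigma$-field. These are the only Markov kernels that make (1) exchangeable [17], and their limits are Ferguson mixtures [7]. For other kernels on infinite spaces, the known conditions are sufficient ones and lead to a nonrandom limit. Weak convergence in probability holds if the chain with kernel $R$ has a limit law not depending on its starting point [4], [13]. Almost sure convergence has been proved under uniform ergodicity on a countable space [3], under Lyapunov conditions [14], and under spectral conditions [12]. (The paper [14] also allows $R_x(X)$ to vary with $x$, which we do not.) Reducible urns with finitely many colors were treated by Gouet [10]. Here we assume nothing about the Markov kernel $R$ and obtain conditions that are both necessary and sufficient.

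Functions $f,g$ on $X$ are bounded and Borel unless otherwise stated, and $mf=\int f\,dm$. We write $\|f\|$ for the supremum norm and $\|m\|=\sup_{\|f\|\le1}|mf|$ for the total variation norm. Kernels carry the corresponding operator norm. Let $Z_0,Z_1,\dots$ be the Markov chain with initial law $\nu$ and kernel $R$. In the terminology of Gray and Kieffer [11], it is *asymptotically mean stationary* if

$$\pi(B)=\lim_{k\to\infty}\frac1k\sum_{j<k}\nu R^j(B)\quad\text{exists for every Borel }B.\tag{2}$$

By the mean ergodic theorem, (2) holds whenever $\mu$ is absolutely continuous with respect to some $R$-invariant probability.

Under (2), $\pi$ is a probability measure by the Vitali–Hahn–Saks theorem, and $\pi R=\pi$. Its ergodic decomposition, recalled in the proof, provides a conditional distribution $\pi_x$ of $\pi$ given the invariant sets, and a Borel set $A$ with $\pi(A)=1$, such that:

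- for $x\in A$, the measure $\pi_x$ is invariant and ergodic;
- for $x\in A$, both $R_x$ and $\pi_x$ are carried by the *class* of $x$, that is, by $\{y\in A:\pi_y=\pi_x\}$;
- on $A$, every $\nu R^j$ is absolutely continuous with respect to $\pi$.

Since $A$ is absorbing, (2) gives $\nu R^j(A)\uparrow1$. Thus the chain a.s. enters $A$, and $\pi_{Z_j}$ is constant from then on. Let $K_x$ be the law of this eventual value for the chain started at $x$. It is a measure on the space of probability measures, defective if the chain from $x$ may miss $A$, and $RK=K$. Finally, the *Borel means* of $R$ are the kernels

$$T_t=e^{t(R-I)}=\sum_{j\ge0}e^{-t}\frac{t^j}{j!}R^j.\tag{3}$$

**THEOREM.** *Let $\{X_n\}$ be an urn sequence with parameters $\mu,R$. Then $m_n(B)$ converges in probability for every Borel $B$ if and only if (2) holds. If (2) holds, there is a random discrete probability measure $D$ on the ergodic measures such that $\mu^*=\int p\,D(dp)$ has the following properties.*

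(a) *For every $f$, $m_nf\to\mu^*f$ in probability, and with probability 1*
$$\frac1{\log N}\sum_{n=1}^N\frac{|m_nf-\mu^*f|}{n}\to0.$$

(b) *For each $f$, $m_nf$ converges with probability 1 if and only if $T_tf$ converges $\pi$-a.e. as $t\to\infty$.*

(c) *If $R_x\ll\pi_x$ for $\pi$-a.e. $x$, then $\|m_n-\mu^*\|\to0$ with probability 1. Otherwise $m_n$ does not converge in total variation, even in probability.*

(d) *For $f\ge0$ put $h(x)=\int pf\,K_x(dp)$. There is exactly one nonnegative Borel solution $v_s(x)$ of*
$$v_s=\int_0^s\bigl(1-e^{-Rv_u}\bigr)\frac{du}{u},\qquad \sup_{s>0}s^{-2}\|v_s-sh\|<\infty,\tag{4}$$
*and the distribution of $\mu^*$ is determined by*
$$E(1+s\mu^*f)^{-\theta}=\exp(-\mu v_s),\qquad s\ge0.\tag{5}$$
*The measure $D$ has the Ferguson distribution with parameter $\mu K$ if and only if $K_x$ is a point mass $\delta(\kappa(x))$ for $\mu$-a.e. $x$. This is so whenever $\mu$ is absolutely continuous with respect to an invariant probability.*

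(e) *For all $r$ and $f_1,\dots,f_r$,*
$$E\Bigl(\prod_{i=1}^rf_i(X_{n+i})\Bigm|\mu^*,X_1,\dots,X_n\Bigr)\to\prod_{i=1}^r\mu^*f_i\quad\text{in probability}.$$
*In the Ferguson case of* (d)*, given $D$, the variables $\kappa(X_1),\kappa(X_2),\dots$ are independent with distribution $D$.*

For $R_x=\delta(x)$ we have $\pi=\nu$ and $\kappa(x)=\pi_x=\delta(x)$, so (c), (d) and (e) contain the theorem of [6]. In that case $v_s=\log(1+sf)$, and (5) is the identity of Cifarelli and Regazzini [8]. The kernels of [5] are those with $\pi=\nu$ and $R_x=\pi_x$ a.e. For an irreducible positive recurrent matrix on a countable space, (2) and the condition in (c) both hold, which gives Conjecture 1.3 of [3]. After the proof we apply (b) to reversible kernels and give two examples in which almost sure convergence fails.

**PROOF.** We begin with estimates that hold for all $\mu$ and $R$. If $N$ is Poisson with mean $t$, the coefficients of $T_t(R-I)$ as a series in $R$ have absolute sum $E|N/t-1|\le t^{-1/2}$. Hence

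$$\|T_tR^j-T_t\|\le jt^{-1/2},\qquad \|T_{t+s}-T_t\|\le st^{-1/2}.\tag{6}$$

Put $a_n=1/(\theta+n)$ and $t_n=a_1+\dots+a_n$, so that $t_n-\log n$ converges. Let $\mathcal F_n=\sigma(X_1,\dots,X_n)$ and $Q_{kn}=\prod_{k<j\le n}(I+a_j(R-I))$. The Bernoulli and Poisson laws with mean $a$ are at distance $2a(1-e^{-a})\le2a^2$, so

$$\|Q_{kn}-T_{t_n-t_k}\|\le2\sum_{j>k}a_j^2\le 2/k\qquad(1\le k\le n).\tag{7}$$

Writing $Q_{kn}=Q_{kl}Q_{ln}$ with $l$ large, we get from (6) and (7) that

$$\|Q_{kn}-T_{t_n}\|\to0\quad\text{as }n\to\infty,\text{ for each }k\ge0.\tag{8}$$

By (1),

$$m_ng=m_{n-1}g+a_nm_{n-1}(R-I)g+a_n\bigl(Rg(X_n)-m_{n-1}Rg\bigr),\tag{9}$$

and the last term is a martingale difference. This is the usual stochastic approximation form of the urn, as in [12] and [14]. It shows that, for fixed $n$, the variables $m_kQ_{kn}f$, $0\le k\le n$, form a martingale ending in $m_nf$, whose $k$th increment is bounded by $2a_k\|f\|$. In particular $X_{n+1}$ has law $Em_n=\nu Q_{0n}$. For $\|f\|\le1$, Azuma's inequality gives

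$$P\bigl(|m_nf-m_kQ_{kn}f|>\varepsilon\mid\mathcal F_k\bigr)\le2e^{-k\varepsilon^2/8}.\tag{10}$$

From (7), (10) and the Borel–Cantelli lemma, for each $f$,

$$\max_{\sqrt n\le k\le n}|m_nf-m_kT_{t_n-t_k}f|\to0\quad\text{with probability 1}.\tag{11}$$

Suppose that $m_n(B)$ converges in probability. Then its mean $\nu Q_{0n}(B)$ converges, and by (6) and (8) so does $\nu T_t(B)$, to the same limit. If $N$ is Poisson with mean $k$, then $\int_0^kT_t\,dt=\sum_jP(N>j)R^j$. This kernel is within $E|N-k|\le\sqrt k$ of $\sum_{j<k}R^j$. So the limit in (2) exists and equals $\lim Em_n(B)$, which proves that (2) is necessary.

Assume (2) for the rest of the proof, and put $\lambda=\sum_{j\ge0}2^{-j-1}\nu R^j$, so that $\pi\ll\lambda$. We recall the standard construction of $A$ and $\pi_x$. For any invariant probability $\rho$, the operator $R$ is a contraction of $L^2(\rho)$. That space is the orthogonal sum of the fixed vectors and the closure of the range of $I-R$. The estimate behind (6) therefore shows that $T_t$ converges strongly to the projection on the fixed vectors. If $Rg=g$ in $L^2(\pi)$, then

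$$\iint(g(y)-g(x))^2R_x(dy)\,\pi(dx)=2\pi g^2-2\pi(gRg)=0.$$

Thus the fixed vectors of $L^2(\pi)$ are those measurable with respect to the $\sigma$-field $\{B:R1_B=1_B\ \pi\text{-a.e.}\}$, and they are a.s. unchanged by a step of the chain.

Let $\pi_x$ be a regular conditional distribution of $\pi$ given this $\sigma$-field. Testing on a countable generating field shows that, for $\pi$-a.e. $x$, the measure $\pi_x$ is invariant and both $R_x$ and $\pi_x$ are carried by $\{y:\pi_y=\pi_x\}$. Along some sequence of times, $T_t1_B(y)\to\pi_y(B)$ for $\pi$-a.e. $y$ and all $B$ in the field. For $\pi$-a.e. $x$ this convergence holds $\pi_x$-a.e., with a constant limit, so $\pi_x$ is ergodic. Choose a Borel set $A_0$ with $\pi(A_0)=1$ on which all this holds and on which $\lambda\ll\pi$. The sets $A_{i+1}=\{x\in A_i:R_x(A_i)=\pi_x(A_i)=1\}$ have $\pi$-measure 1, and $A=\bigcap A_i$ has the required properties. Let $\Pi$ be the kernel equal to $\pi_x$ on $A$ and to $0$ off $A$, and write $f^\circ=f-\Pi f$.

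We construct $D$ in the way the limit is constructed in [6], with classes in place of colors. Let $C_1,C_2,\dots$ be the distinct classes met by $\{X_n\}$, in order of appearance, and let $p_1,p_2,\dots$ be their ergodic measures. A class is absorbing, so by (9) its mass under $m_n$ is a submartingale from any time at which it has been met. Hence $m_n(C_j)$ converges a.s. to some $w_j$, and $\sum w_j\le1$. If $U_k$ is the union of the classes met by time $k$, then

$$E\sum_jw_j\ \ge\ Em_k(U_k)\ \ge\ \frac1{\theta+k}\sum_{i\le k}P(X_i\in A).$$

The right side tends to 1, by (8) and $\nu R^j(A)\uparrow1$. So $\sum w_j=1$ a.s. Put $D=\sum w_j\delta(p_j)$ and $\mu^*=\sum w_jp_j$. Let $D_n$ be the image under $x\mapsto\pi_x$ of the restriction of $m_n$ to $A$. By Scheffé's lemma, with probability 1,

$$m_n(A)\to1,\qquad\|D_n-D\|\to0,\qquad\|m_n\Pi-\mu^*\|\to0.\tag{12}$$

Thus $m_nf-\mu^*f=m_nf^\circ+o(1)$ a.s. In studying $m_nf^\circ$ we may suppose that $\|f^\circ\|\le1$.

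On $A$ we have $T_tf^\circ=T_tf-\Pi f$, which tends to 0 in $\pi$-measure. By (6), $|T_tf^\circ|\le R^i|T_tf^\circ|+it^{-1/2}$. Since $\nu R^{i+j}\ll\pi$ on $A$,

$$\limsup_{t\to\infty}\nu R^j|T_tf^\circ|\le\nu R^{i+j}(X\setminus A),$$

and the right side tends to 0 as $i\to\infty$. Hence $E|m_kT_tf^\circ|\le\nu Q_{0k}|T_tf^\circ|\to0$ for each $k$. Now (8) and (10) give $\limsup_nP(|m_nf^\circ|>2\varepsilon)\le2e^{-k\varepsilon^2/8}$ for every $k$. So $m_nf\to\mu^*f$ in probability, and (2) is sufficient. By the proof of necessity, $E\mu^*=\pi$.

The main step is to show that, for every $g$,

$$\frac1{\log N}\sum_{k=1}^N\frac{m_kg}{k}\to\mu^*g\quad\text{with probability 1}.\tag{13}$$

We first deduce from (13) the rest of (a) and the sufficiency in (b). Fix an integer $q\ge2$ and put $g=|T_{\log q}f^\circ|$. Taking $k=\lfloor n/q\rfloor$ in (11) gives $|m_nf^\circ|\le m_{\lfloor n/q\rfloor}g+o(1)$. The sum of $1/n$ over those $n$ with $\lfloor n/q\rfloor=k$ is $1/k+O(k^{-2})$. So by (13),

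$$\limsup_N\frac1{\log N}\sum_{n=1}^N\frac{|m_nf^\circ|}n\le\mu^*|T_{\log q}f^\circ|.$$

The right side has mean $\pi|T_{\log q}f^\circ|$, which tends to 0 as $q\to\infty$. This proves (a).

If $T_tf$ converges $\pi$-a.e., then $g_u=\sup_{t\ge u}|T_tf^\circ|$ decreases to 0 $\pi$-a.e. as $u\to\infty$. For fixed $u$, (11) gives

$$|m_nf^\circ|\le m_kg_u+o(1),\quad\text{uniformly for }n^{1/2}\le k\le n^{3/4}.$$

Average over these $k$ with weights proportional to $1/k$. By (13), $\limsup|m_nf^\circ|\le\mu^*g_u$ a.s. Since $E\mu^*g_u=\pi g_u\to0$, we conclude that $m_nf\to\mu^*f$ a.s.

For the necessity in (b), suppose that $m_nf$ converges a.s. By dominated convergence so does $E(m_nf\mid\mathcal F_k)=m_kQ_{kn}f$, for each $k\ge0$. By (6) and (8), $\mu_kT_tf$ converges a.s. as $t\to\infty$. Taking differences in $k$, we see that $RT_tf(X_k)$ converges a.s., and then so does $T_tf(X_k)$, by (6). The law of $X_k$ dominates a positive multiple of $\nu R^{k-1}$. Therefore $T_tf$ converges $\lambda$-a.e., and hence $\pi$-a.e.

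To prove (13) it is enough, by (12), to show for $\|g^\circ\|\le1$ that

$$\sum_{k\le n}a_km_{k-1}g^\circ=o(t_n)\quad\text{with probability 1}.\tag{14}$$

We let each ball record the colors of its ancestors, which is a form of the branching representation in [4] and [13]. Consider the urn whose colors are words $w=(x_0,\dots,x_d)$, with $d=d(w)\ge0$. Its initial measure is $\mu$, placed on the words with $d=0$, and its kernel $\tilde R$ appends to $w$ a letter with law $R_{x_d}$. Denote its draws by $\tilde X_n$ and its normalized compositions by $\tilde m_n$. The last letters of the $\tilde X_n$ satisfy (1), so we may take them to be the $X_n$. By (9), $\tilde X_{n+1}$ has the law of $(Z_0,\dots,Z_{N_n})$, where $N_n$ is independent of the chain and is a sum of independent Bernoulli variables with means $a_1,\dots,a_n$. Since $\tilde m_n$ is carried by $\{d\le n\}$, we may apply (9) to any function that is bounded for each value of $d$.

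Put $S(w)=\sum_{i<d}g^\circ(x_i)$. Then $(\tilde R-I)S(w)=g^\circ(x_d)$ and $|\tilde RS|\le d+1$. The martingale differences in (9) for $S$ have variances $O(n^{-2}\log^2n)$, so their sum converges. Thus, a.s.,

$$\sum_{k\le n}a_km_{k-1}g^\circ=\tilde m_nS+O(1).\tag{15}$$

By the ergodic theorem for stationary Markov chains, $d^{-1}\sum_{i<d}g^\circ(Z_i)\to0$ a.s. when the chain starts at $x$, for $\pi$-a.e. $x$. The same holds for the initial law $\nu$, because $\nu R^j(A)\uparrow1$ and $\nu R^j\ll\pi$ on $A$.

Fix $0<\varepsilon<1$. Let $G_L$ be the set of words having an initial segment $w'$, possibly the whole word, with $d(w')\ge L$ and $|S(w')|>\varepsilon d(w')$. This set is absorbing for $\tilde R$. So $\tilde m_n(G_L)$ is a bounded submartingale, and its limit $\gamma_L$ satisfies

$$E\gamma_L\le P\Bigl(\Bigl|\sum_{i<d}g^\circ(Z_i)\Bigr|>\varepsilon d\ \text{ for some }d\ge L\Bigr)\to0\quad\text{as }L\to\infty.$$

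Since $\gamma_L$ decreases in $L$, it tends to 0 a.s. On every word,

$$|S|\le L+2t_n(\varepsilon+1_{G_L})+e^{d-2t_n}.$$

By (9), $\tilde m_n(e^d)/\prod_{j\le n}(1+(e-1)a_j)$ is a nonnegative martingale. Hence $\tilde m_n(e^d)=O(e^{(e-1)t_n})=o(e^{2t_n})$ a.s., and

$$\limsup_n|\tilde m_nS|/t_n\le2(\varepsilon+\gamma_L).$$

Let $L\to\infty$ and then $\varepsilon\to0$. With (15) this gives (14), so (13), (a) and (b) are established.

For (c), suppose first that $R_x\ll\pi_x$ for $\pi$-a.e. $x$. For such $x\in A$, ergodicity gives $T_tf\to\pi_xf$ in $L^2(\pi_x)$, and hence $RT_tf(x)\to\pi_xf$. By (6) and (b), $m_nf\to\mu^*f$ a.s. for each $f$. Let $\eta_n$ be the empirical distribution of $X_1,\dots,X_n$. The strong law for bounded martingale differences gives $\eta_nf\to\mu^*f$ a.s. Applied after the time at which $C_j$ is first met, it also gives $\eta_n(C_j)\to w_j$. We claim that, for each $f$ with $0\le f\le1$, a.s.

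$$\eta_n(1_{C_j}f)\to w_j\,p_jf\quad\text{for all }j.\tag{16}$$

Let $\psi$ be a Borel injection of the probability measures on $X$ into $(0,1]$. Put $\phi(x)=\psi(\pi_x)$ on $A$ and $\phi=0$ elsewhere. With probability 1, $\eta_n(1_{\{\phi\in J\}}f)\to\mu^*(1_{\{\phi\in J\}}f)$ for all rational intervals $J$. Shrinking $J$ to the point $\psi(p_j)$ gives $\limsup\eta_n(1_{C_j}f)\le w_j\,p_jf$. The same inequality holds for $1-f$, and $\eta_n(C_j)\to w_j$, so (16) follows.

Take increasing finite partitions $\mathcal P_k$ that generate the Borel sets. Define

$$R^{(k)}_x=\sum_{B\in\mathcal P_k}R_x(B)\,\pi_x(\cdot\mid B)\quad(x\in A),\qquad R_x^{(k)}=0\quad(x\notin A),$$

where $\pi_x(\cdot\mid B)$ means $\pi_x$ if $\pi_x(B)=0$. By martingale convergence of densities, $e_k(x)=\|R_x-R_x^{(k)}\|$ tends to 0 $\pi$-a.e. Now

$$\eta_nR^{(k)}=\sum_j\sum_{B\in\mathcal P_k}\eta_n(1_{C_j}R1_B)\,p_j(\cdot\mid B).$$

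The coefficients have sum at most 1. By (16) they converge to the numbers $w_jp_j(B)$, whose sum is 1. So $\|\eta_nR^{(k)}-\mu^*\|\to0$ by Scheffé's lemma. Also $\|m_n-\eta_nR\|\le2\theta/(\theta+n)$ and $\|\eta_nR-\eta_nR^{(k)}\|\le\eta_ne_k$. Hence $\limsup\|m_n-\mu^*\|\le\mu^*e_k$ a.s. Since $E\mu^*e_k=\pi e_k\to0$, the first half of (c) follows.

For the second half, let $b(x)$ be the mass of the part of $R_x$ singular to $\pi_x$ for $x\in A$, and put $b=0$ off $A$. This function is Borel, since on $A$ it equals $\lim_{c\to\infty}\sup_B(R_x(B)-c\pi_x(B))$, with $B$ ranging over a countable generating field. If $X_i\in C_j$, the singular part of $R_{X_i}$ is carried by a $p_j$-null subset of $C_j$, and such a set is $\mu^*$-null. Therefore

$$E\|m_n-\mu^*\|\ge\frac1{\theta+n}\sum_{i\le n}Eb(X_i)\to\pi b,$$

and $\pi b>0$ when the condition in (c) fails. By (a), no limit other than $\mu^*$ is possible.

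For (d), note that $Rh=h$ and that $h=\Pi f$ on $A$. So $m_nh\to\mu^*f$ a.s., by (12). The nonnegative Borel functions $v$ satisfying the bound in (4) form a complete space under the metric $\sup_ss^{-2}\|v_s-v'_s\|$. The integral operator in (4) has Lipschitz constant at most $\frac12$ in this metric, and it moves the function $sh$ by at most $\|h\|^2/4$. It therefore maps the space into itself and has a unique fixed point. The fixed point is continuously differentiable in $s>0$ for the supremum norm, and $s\,\partial_sv_s=1-e^{-Rv_s}$.

We use the continuous time embedding of Athreya and Karlin [2]. Let $N(t)$ be a pure birth process, independent of the urn, with $N(0)=0$ and rate $\theta+n$ in state $n$. Then $e^{-t}(\theta+N(t))$ converges a.s. to a standard gamma variable $\Gamma$ of shape $\theta$. The process $\mu_{N(t)}$ jumps by $R_x$ at rate $\mu_{N(t)}(dx)$. With $u=se^{-t}$, the bounded process $M_t=\exp(-\mu_{N(t)}v_u)$ has drift

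$$M_t\,\mu_{N(t)}\bigl(u\,\partial_uv_u+e^{-Rv_u}-1\bigr)=0,$$

so it is a martingale. By the bound in (4), $\mu_{N(t)}v_u\to s\Gamma\mu^*f$. Hence $\exp(-\mu v_s)=E\exp(-s\Gamma\mu^*f)$, and integrating out $\Gamma$ gives (5). Formula (5) gives all moments of $\mu^*f$ for all $f\ge0$, so it determines the law of $\mu^*$.

Suppose that $\mu$ is carried by the set of $x$ for which $K_x$ is a unit point mass $\delta(\kappa(x))$. For such $x$, the identity $RK=K$ forces $K_y=K_x$ for $R_x$-a.e. $y$. So, as in the corresponding step of [5], $\{\kappa(X_n)\}$ is a Pólya sequence with parameter $\mu K$. Since $\kappa(x)=\pi_x$ on $A$, its normalized compositions converge to $D$, by (12). The theorem of [6] now shows that $D$ has the Ferguson distribution with parameter $\mu K$, and it gives the last assertion of (e). If $\mu\ll\rho$ for an invariant probability $\rho$, then $R^j1_A\ge1_A$, with equality $\rho$-a.e. Thus $\nu(A)=\nu R^j(A)\to1$, so $\mu$ is carried by $A$ and we are in the case just treated.

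For the converse, put $c=\sum_{j\ge0}2^{-j-1}R^j(h^2)$, so that $2c=h^2+Rc$. Directly from (1),

$$\frac{(\mu_nh)^2+\mu_nc}{(\theta+n)(\theta+n+1)}$$

is a bounded martingale. Its limit is $(\mu^*f)^2$, so

$$(\theta+1)E(\mu^*f)^2=\theta(\nu h)^2+\lambda(h^2).\tag{17}$$

Take $f=\phi$, for which $\mu^*f=D\psi$ and $h=K\psi$. If $D$ has the Ferguson distribution with parameter $\mu K$, the left side of (17) equals $\theta(\nu K\psi)^2+\nu K(\psi^2)$. Since $\nu K=\lambda K$, we obtain $\lambda\bigl(K(\psi^2)-(K\psi)^2\bigr)=0$. Thus, for $\lambda$-a.e. $x$, $K_x$ is a probability under which the injection $\psi$ has variance 0, and so it is a point mass. As $\mu\ll\lambda$, this proves (d).

For the first assertion of (e), we may suppose that $\|f_i\|\le1$. Fix $q$ and put $L=qr$. Let $P'$ be the law of the sequence in which $X_{n+1},\dots,X_{n+L}$ are drawn independently from $m_n$ and all other draws follow (1). Since $\|m_{n+i}-m_n\|\le2i/n$, the law $P'$ is within $L^2/n$ of the law of the urn sequence.

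Define $\mu^*$ on all sequences as the total variation limit of $m_k\Pi$ when this exists, and as $\nu$ otherwise. Permuting $X_{n+1},\dots,X_{n+L}$ changes neither $\mu^*$ nor $P'$. Put $F_j=\prod_if_i(X_{n+jr+i})$ for $0\le j<q$, and $c_n=\prod_im_nf_i$. If $V$ is a measurable function of $\mu^*,X_1,\dots,X_n$ with $|V|\le1$, symmetry gives

$$|E'V(F_0-c_n)|=\Bigl|E'V\Bigl(\frac1q\sum_{j<q}F_j-c_n\Bigr)\Bigr|\le q^{-1/2},$$

because under $P'$, given $\mathcal F_n$, the $F_j$ are independent with mean $c_n$. Taking for $V$ the sign of $E(F_0\mid\mu^*,\mathcal F_n)-c_n$, we get

$$E\bigl|E(F_0\mid\mu^*,\mathcal F_n)-c_n\bigr|\le q^{-1/2}+2L^2/n.$$

Let $n\to\infty$ and then $q\to\infty$. By (a), $c_n\to\prod_i\mu^*f_i$ in probability, and (e) follows. ∎

Part (b) carries pointwise ergodic theorems over to urns. Suppose that $\mu(dx)R_x(dy)$ is symmetric, so that (2) holds with $\pi=\nu$. Rota [16] and Stein [18] showed that the even powers of a self-adjoint Markov operator, applied to a function in $L^2$, converge a.e. Apply this to $T_{1/2}$ and use (6). It follows that *if $R$ is reversible with respect to $\mu$, then $m_nf\to\mu^*f$ a.s. for every $f$, and $D$ has a Ferguson distribution.* No irreducibility, continuity or rate of mixing is needed.

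Invariance alone is not enough. *Let $R_x=\delta(\tau x)$, where $\tau$ is an invertible ergodic transformation preserving the nonatomic probability $\nu$. Then $m_n(B)\to\nu(B)$ in probability for every Borel $B$, but for some $B$ the convergence is not almost sure.* By (a) and (b), we need only find a set $B$ for which $T_t1_B$ does not converge a.e. We use a tower argument of the kind introduced for moving averages in [1].

For $N=8,16,32,\dots$, Rokhlin's lemma gives a tower of height $N^3$ and measure at least $1-1/N$. Let $B_N$ consist of its top $2N^2$ levels, and let $B=\bigcup B_N$, so that $\nu(B)\le\frac12$. Number the levels from 0. If $x$ lies in level $i<N^3-2N^2$, put $t=N^3-N^2-i$. Then $N^2<t\le N^3$, and Chebyshev's inequality gives $T_t1_B(x)\ge1-1/N$. These $x$ form a set of measure at least $1-3/N$. So $\limsup_tT_t1_B=1$ a.e., whereas $T_t1_B\to\nu(B)\le\frac12$ in $L^2(\nu)$.

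Finally, (2) cannot be replaced by weak convergence of the chain. *There is a kernel on a countable compact metric space such that $R^k(x,\cdot)$ converges weakly to the same point mass for every $x$, while for a suitable $\mu$ the measures $m_n$ a.s. fail to converge weakly.* So the convergence in probability in Theorem 4 of Mailler and Marckert [13] cannot in general be made almost sure.

The colors are words $(E_1,\dots,E_d)$ with $E_j\subset\{1,\dots,L_j\}$, and $\mu$ is the unit mass at the empty word. The kernel appends a set $E_{d+1}$ that contains each available element independently with probability $1/(d+1)$. The law of the lengths of the draws does not depend on the numbers $L_j$. We may therefore first choose $k_j\ge j^3$ such that $m_{k_j}(\text{length}>j)\ge1-1/j$ with probability at least $1-2^{-j}$. We then choose $L_j$ with $(1-j^{-k_j})^{L_j}\le2^{-j}$.

Realize each draw by picking one of the summands of $\mu_n$ in (1) and sampling from it. Given these choices, the $j$th letters occurring in $X_1,\dots,X_{k_j}$ are copies of at most $k_j$ independent random sets. With probability at least $1-2^{-j}$, they therefore have a common element.

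The number of steps of $R$ made by $Q_{kn}$ tends to infinity in probability as $n\to\infty$. So for $j\ge1$ and $l\le L_j$ we can successively choose integers $n_{jl}>k_j$ and pairwise disjoint finite intervals $I_{jl}\subset(j,\infty)$ with this property: from any word of length at most $k_j$, the kernel $Q_{k_jn_{jl}}$ leads to a length in $I_{jl}$ with probability at least $1-1/j$. Let $B$ be the set of words whose length lies in some $I_{jl}$ with $l\in E_j$. For every word $x$ we have $R^k(x,B)\to0$, since each $j$ has only finitely many intervals and a new $j$th letter contains $l$ with probability $1/j$. Hence $m_n(B)\to0$ in mean.

On the other hand, outside an event of probability at most $2^{1-j}$, there is an $\mathcal F_{k_j}$-measurable $l$ with $m_{k_j}Q_{k_jn_{jl}}(B)\ge1-2/j$. By (10), we then have $m_{n_{jl}}(B)\ge1-3/j$, except with conditional probability at most $2e^{-j/8}$. By the Borel–Cantelli lemma, $\limsup m_n(B)=1$ a.s.

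Compactify the discrete set of words outside $B$ by one point $z_0$, and the discrete set $B$ by another point $z_1$. Put $R_{z_0}=R_{z_1}=\delta(z_0)$. Then $R^k(x,\cdot)\to\delta(z_0)$ weakly for every $x$. The indicator $f$ of $B\cup\{z_1\}$ is continuous and $T_tf\to0$ everywhere, yet with probability 1, $\liminf m_nf=0$ and $\limsup m_nf=1$.
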